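# The worst-case number of strings in free-standing clustered tensegrity systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far clustering can reduce the number of strings, and hence of actuators, when the shape and prestress of a tensegrity are prescribed. The structures are free-standing and unloaded, with $b$ rigid bars that share no node, massless strings, and frictionless pulleys. We first show that every stable design is reproduced, to any accuracy, by a stable clustered system with at most $2b-2$ strings, provided that strings may pass along a segment repeatedly and lightly tensioned segments may be added. Then, for every $b\ge3$, we construct a design that needs $2b-2$ strings, even with feedback. With fewer strings, some initial error of size $\varepsilon$ forces the state or the member forces to deviate by at least order $\sqrt\varepsilon$, whatever the control law. Finally, we study a second design whose tensions are confined to a fixed band around the prestress. Among a family of small initial errors, $o(b)$ strings can contain only an exponentially small fraction, while $b/3+2$ strings correct them all.

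## 1 Introduction

A tendon of the hand crosses several joints, so that one muscle acts on all of them. A clustered tensegrity system (CTS) brings the same economy to a network of bars and strings. In a traditional tensegrity system (TTS), each node-to-node segment is a separate string [2]. In a CTS, one string runs over pulleys along many segments and needs only one actuator.

Several studies have addressed the analysis of a given CTS. Moored and Bart-Smith formulated its prestress, mechanism, and stability analysis [3]. Bel Hadj Ali *et al.* computed its equilibria by dynamic relaxation [4], and Kan *et al.* developed its finite element dynamics [5]. Ma, Chen, and Skelton gave compact equations of motion and a shape control law for an arbitrary clustering [1]. They observed that clustering lowers the stiffness, and that their control equation need not be solvable. Ma *et al.* found numerically that a particular Levy dome needs three strings in each cable group [6], and later included pulley sizes [7]. However, we know of no earlier result giving the number of strings that always suffices, or deciding whether feedback lowers it.

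In this paper we prove three results, under Assumption 2.1.

1. Every stable design with $b$ bars can be approximated by a stable CTS with at most $2b-2$ strings, if repeated passes and added light segments are allowed (Theorem 3.1). The number is optimal for every $b\ge3$, also for disjoint bars (Corollary 4.1). First-order rigidity would require at least $5b-5$ strings.
2. For an explicit design, no control law with $2b-3$ strings keeps the deviations of state and force proportional to the initial error. At least $2b-7$ strings are needed even if all bars are actuators as well (Theorem 5.1).
3. For another explicit design, linearly many strings are needed merely to keep the state and tensions within a fixed tolerance. This persists under perturbations whose size does not shrink with $b$ (Theorem 6.1).

The lower bounds apply to every routing, including the single-pass routings of [1].

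Several ingredients are known. Our notion of stability is the prestress stability of Connelly and Whiteley [8], and Section 3.2 uses the classical fact that one constraint removes at most one unstable mode. A repeated eigenvalue requires as many inputs as its multiplicity, as shown by Hautus [9] and by Hughes and Skelton [10]. Our contribution there is a tensegrity in which the multiplicity is as large as possible. Repeated eigenvalues of unstressed complete frameworks on a sphere were studied by Lew *et al.* [11]. For linear networks, Pasqualetti *et al.* [12] and Summers and Ruths [13] showed that bounded control cost can require linearly many actuators. Our nonlinear counting argument follows the entropy ideas of Shirikyan [14] and of Colonius and Kawan [15].

The paper proceeds as follows. Section 2 gives the notation, and Section 3 proves the upper bound. Section 4 constructs the extremal designs and finds their modes. Sections 5 and 6 prove the bounds on shape control. Section 7 works out two examples, and Section 8 concludes.

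## 2 Notations of the clustered tensegrity system

### 2.1 Assumptions of structural members

**Assumption 2.1.** Unless stated otherwise:

- **Bars:** There are $b$ thin, uniform, rigid bars, and no two share a node.
- **Strings:** Strings are massless and have uniform tension. A string may pass along a segment more than once.
- **Joints:** Joints and pulleys are frictionless points. A node that is not a bar end carries a point mass.
- **Structure:** The structure is free-standing and unloaded in $\mathbb R^3$. Two nodes are joined by at most one member, which is a bar or a segment. As in [1], contact between members is ignored.

### 2.2 Designs and clustering matrix

Let $n$ be the nodal coordinate vector. For a nodal vector $u$, let $\Delta_eu$ be the difference of its values at the ends of member $e$. The member lengths are $l_e=|\Delta_en|$, the member forces are $t_e$, and the compatibility matrix is $B=\partial l/\partial n$. The subscripts "bar" and "str" select bars and segments. The segments form the *net*.

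A *design* is a pair $(n,t)$ with non-coplanar nodes, positive member lengths, segments in tension, bars in compression, and
$$B(n)^Tt=0.\tag{1}$$
When designs are compared, an absent segment has force zero.

A routing of $k$ strings is described by a clustering matrix $S$ with $k$ rows. Its entry $S_{je}$ counts the passes of string $j$ along segment $e$. The TTS has $S=I$, and the routings of [1] have a single 1 in each column. We say that $S$ *carries* the design if $t_{\rm str}=S^Tt_c$ for positive string tensions $t_c$.

We also allow real matrices $S$, and call $S$ *realizable* if each row counts the passes of a walk in the net. By Euler's theorem, a row of nonnegative even integers with connected support is realizable.

### 2.3 Dynamics and control objective

With $\tau$ denoting time, the nonlinear dynamics of [1] is
$$M\ddot n+B(n)^Tt=0,\qquad t_{\rm str}(\tau)=S^Tt_c(\tau).\tag{2}$$
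Member damping is included in $t$. The mass matrix $M$ commutes with rotations of space. A bar of unit mass with end displacements $c\pm a$ contributes $|c|^2+|a|^2/3$ to $u^TMu$. In the lower bounds, $t_c(\tau)$ is an arbitrary measurable input, so every control law is covered.

Given a design $(n^\circ,t^\circ)$, let $d(n)$ be the distance from $n$ to the nearest rigidly moved copy of $n^\circ$. The *excursion* of a motion is
$$E=\sup_{\tau\ge0}\big(d(n)+|\dot n|+|t-t^\circ|\big).\tag{3}$$
A routing that carries the design *holds it with gain* $\gamma$ if every sufficiently close shape with the design bar lengths, released at rest, admits a motion with $E\le\gamma\,d(n(0))$.

## 3 Statics of clustered tensegrity structures

### 3.1 Tangent stiffness and stability

The geometric stiffness of a design is the Hessian of $t^Tl(n)$ at fixed $t$:
$$Q(u)=\sum_e\frac{t_e}{l_e}\Big(|\Delta_eu|^2-(Bu)_e^2\Big).\tag{4}$$
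This expression is standard [16]. The linearization in [1] keeps only the first term in the bracket. The second term matters here, because a sliding segment changes length without stretching its string.

By Eq. (1) and invariance, rigid motions lie in the kernel of the bilinear form $Q$. Let $\mathcal M$ be the manifold of nearby shapes with the design bar lengths, modulo rigid motions. Its tangent space $\mathcal T$ is $\ker B_{\rm bar}$ modulo rigid motions. Strings of stiffness $\kappa$ have the energy
$$\Pi=t_c^TS\,\delta l_{\rm str}+\tfrac\kappa2|S\,\delta l_{\rm str}|^2,$$
where $\delta l_{\rm str}$ is the change of the segment lengths. The design is a critical point of $\Pi$ on $\mathcal M$, with the bar forces as Lagrange multipliers. The Hessian there is
$$Q(u)+\kappa|SB_{\rm str}u|^2.\tag{5}$$

We call a CTS *stable* if $S$ carries the design and $Q(u)>0$ for every nonzero $u\in\mathcal T$ with $SB_{\rm str}u=0$. By compactness of the unit sphere, this means that (5) is positive definite for large $\kappa$. Fix such a $\kappa$. Two consequences will be used.

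First, a stable CTS holds its design with finite gain, without control. Conservation of energy bounds $d(n)+|\dot n|$ by a multiple of $d(n(0))$, and all member forces are smooth invariant functions of the state.

Second, stability persists. Suppose that $S$ is changed slightly, or that new segments are added to a TTS by adding a small positive multiple of their lengths to $\Pi$. The nondegenerate minimum on $\mathcal M$ then moves only slightly, and so do the forces. At the new minimum, the Hessian has the form (5) with the new $Q$ and is still positive definite. Thus the new design is stable. The gain bound is uniform under such small changes.

### 3.2 Construction of the strings

Let $\nu$ be the number of nonpositive eigenvalues of $Q$ on $\mathcal T$. From Eq. (1),
$$t_{\rm str}^TB_{\rm str}u=0\qquad(u\in\mathcal T).\tag{6}$$
If $S$ carries the design, $SB_{\rm str}$ therefore has rank at most $k-1$ on $\mathcal T$. Its kernel must be a positive definite subspace, so stability requires
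$$k\ge\nu+1.\tag{7}$$

Conversely, let the design be stable as a TTS and have a connected net. Then $Q$ is positive definite on the kernel of $B_{\rm str}$ in $\mathcal T$. Extend this kernel to a maximal positive definite subspace $\mathcal P$, which has codimension $\nu$. The functionals defining $\mathcal P$ vanish on that kernel, so they have the form $v_j^TB_{\rm str}$, $j=1,\dots,\nu$. For small $\alpha>0$, take the positive rows
$$S_j=(t_{\rm str}+\alpha v_j)^T,\qquad S_0=\Big(t_{\rm str}-\alpha\sum_jv_j\Big)^T.\tag{8}$$
Their mean is $t_{\rm str}^T$, so $S$ carries the design. By Eq. (6), $SB_{\rm str}u=0$ implies $u\in\mathcal P$, so the CTS is stable.

Now replace $S$ by a nearby positive rational matrix and use persistence. Multiply the matrix by an integer that makes all entries even, rescaling $t_c$ and $\kappa$ so that $\Pi$ is unchanged. This gives a realizable stable routing of $\nu+1$ strings, for a design as close to the given one as we wish.

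### 3.3 The number of nonpositive modes

Start with any design that is stable as a TTS. By persistence, we may add a light segment between every two nodes that have different positions and are not yet joined.

The net is now connected. Four non-coplanar nodes span a complete graph minus a matching, and every other node has a segment to one of them.

The bar directions span $\mathbb R^3$. To see this, test Eq. (1) with the displacement $u_j=(a\cdot n_j)a$, which gives $\sum_e(t_e/l_e)(a\cdot\Delta_en)^2=0$. A vector $a\ne0$ orthogonal to all bars would be orthogonal to all segments, and the nodes would be coplanar.

The bars have $2b$ tilting freedoms, of which rigid rotations account for three. Hence the displacements that tilt no bar define a subspace $\mathcal T_0\subset\mathcal T$ of codimension $2b-3$. For such a displacement, the bar terms of Eq. (4) vanish and the segment terms are nonnegative.

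If $Q(u)=0$ as well, then $\Delta_eu$ is parallel to $\Delta_en$ for every member. On a nondegenerate triangle of nodes, $u$ therefore agrees with a dilation plus a translation. After this field is subtracted, the displacement of any other node is parallel to two independent directions, so it is zero. The dilation vanishes because bar lengths are fixed. Thus $Q$ is positive definite on $\mathcal T_0$, and $\nu\le2b-3$. We have proved the following.

**Theorem 3.1.** *Let a design with $b$ bars be stable as a TTS, and let $\sigma>0$. Allow light segments to be added. Then some design within distance $\sigma$, with the same bar lengths, is stable with a realizable routing of at most $2b-2$ strings. If the original net is connected, $\nu+1$ strings suffice without new segments, and the gain is bounded as $\sigma\to0$.*

## 4 Linearized dynamics of the star

### 4.1 Configuration and equilibrium

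Let $x_1,\dots,x_b$ be unit vectors with
$$\sum_ix_ix_i^T=\frac b3I,\qquad g_{ij}=x_i\cdot x_j.\tag{9}$$
Bar $i$ has unit mass and joins $-x_i$ to $x_i$. Nodes $x,y$ on different bars are joined by a segment of force density $t_e/l_e=\omega(x\cdot y)$, where
$$\omega(g)=\frac{(1-g)(2+g)}b.\tag{10}$$
The segment is omitted if $x=y$. We have
$$\omega(g)+\omega(-g)=\frac{4-2g^2}b,\qquad \omega(g)-\omega(-g)=-\frac{2g}b.\tag{11}$$
Eq. (9) gives $\sum_jg_{ij}x_j=\frac b3x_i$ and $\sum_jg_{ij}^2=\frac b3$. Therefore
$$\sum_{j\ne i}\big[\omega(g_{ij})(x_i-x_j)+\omega(-g_{ij})(x_i+x_j)\big]=\frac{4(b-1)}b\,x_i.$$
This is balanced by the force density $-2(b-1)/b$ in every bar. We call the resulting design $(n^*,t^*)$ a *star*. Two choices will be used.

- The *harmonic star*, for any $b\ge3$, has $x_i=\big(\sqrt{2/3}\cos\frac{2\pi i}b,\ \sqrt{2/3}\sin\frac{2\pi i}b,\ \sqrt{1/3}\big)$. Every two nodes are joined.
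- The *axial star*, for $b=3m$, has a group of $m$ bars along each coordinate vector $e_1,e_2,e_3$.

In both cases, $\ker B$ consists of the rigid motions. For the harmonic star this holds because the framework is complete. For the axial star, one bar from each group gives a complete framework, to which every other node is attached in three independent directions.

Thus $B$ has constant rank near $n^*$, and $\ker B^T$ varies continuously. Every nearby shape supports a design with forces near $t^*$, and this design is stable as a TTS. A generic nearby shape has pairwise disjoint bars.

### 4.2 Modal analysis

Let $u$ be a *tilt*: it moves $\pm x_i$ by $\pm u_i$, with $u_i\perp x_i$. Let $w$ be any displacement, moving $\pm x_i$ by $c_i\pm a_i$. Central inversion preserves $u$ and the $a_i$, and reverses the $c_i$. Hence the $c_i$ do not contribute to $Q(u,w)$. Define
$$W=\sum_iu_ix_i^T,\qquad D_{ij}=x_i\cdot u_j+x_j\cdot u_i,\qquad r_i=x_i\cdot a_i,$$
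and write $Q=Q_1-Q_2$ according to the two terms of Eq. (4).

By Eq. (11), the segments between bars $i$ and $j$ contribute
$$\frac4b\Big[(2-g_{ij}^2)(u_i\cdot a_i+u_j\cdot a_j)+g_{ij}(u_i\cdot a_j+u_j\cdot a_i)\Big]$$
to $Q_1(u,w)$. Bar $i$ contributes $-\frac{8(b-1)}b\,u_i\cdot a_i$. Summing, we obtain
$$Q_1(u,w)=-\frac43\sum_ju_j\cdot a_j+\frac4b\sum_ja_j\cdot Wx_j.\tag{12}$$

For $Q_2$, consider the segment joining $sx_i$ and $s'x_j$, where $s,s'=\pm1$, and put $\mu=ss'$. Then
$$\frac{\omega}{l_e^2}=\frac{2+\mu g_{ij}}{2b},\qquad\Delta_en\cdot\Delta_eu=-\mu D_{ij},$$
$$\Delta_en\cdot\Delta_ew=r_i+r_j-\mu(x_i\cdot a_j+x_j\cdot a_i).$$
The four segments together contribute
$$\frac2bD_{ij}\big[2(x_i\cdot a_j+x_j\cdot a_i)-g_{ij}(r_i+r_j)\big].$$
This is also correct for parallel bars, where $D_{ij}=0$. The bars contribute nothing. Since $\sum_iD_{ij}x_i=\frac b3u_j+W^Tx_j$, we get
$$Q_2(u,w)=\frac43\sum_ju_j\cdot a_j+\frac4b\sum_ja_j\cdot W^Tx_j-\frac2b\sum_jr_j\,x_j^TWx_j.\tag{13}$$

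Subtract Eq. (13) from Eq. (12), and use $u^TMw=\frac13\sum_ju_j\cdot a_j$ and $(B_{\rm bar}w)_j=2r_j$:
$$Q(u,w)+8u^TMw=\frac4b\sum_ja_j\cdot(W-W^T)x_j+\xi^TB_{\rm bar}w,\qquad\xi_j=\frac{x_j^TWx_j}b.\tag{14}$$

Let $U$ be the space of tilts with $W=W^T$. It is the orthogonal complement of the rigid rotations among the tilts. Let $U_0\subset U$ be defined by $W=0$. Since $\operatorname{tr}W=0$ for every tilt,
$$\dim U=2b-3,\qquad\dim U_0\ge2b-8.\tag{15}$$

By Eq. (14), under constant segment tensions **every vector of $U$ is an unstable mode, and all have the same growth rate $\sqrt8$.** A negative definite subspace persists in nearby designs, so Eq. (7) gives the following.

**Corollary 4.1.** *For every $b\ge3$, every design sufficiently close to the harmonic star needs at least $2b-2$ strings to be stable. These include designs with disjoint bars. Hence the number $2b-2$ in Theorem 3.1 is optimal.*

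## 5 Shape control with fewer than $2b-2$ strings

### 5.1 A mode hidden from the actuators

In this section, constants depend only on $b$. The symbols $Q$, $M$, and $B^*$ refer to the harmonic star.

Let $(n^\circ,t^\circ)$ be a design within a small distance $\sigma\ge0$ of that star. We also allow the mass matrix in Eq. (2) to be any $M(\tau)$ within $\sigma$ of $M$. This covers light strings with the variable mass matrix of [1]. Let the row space $V$ of $S$ contain $t^\circ_{\rm str}$, and consider two cases:

- **(a)** The bars are rigid, and $k\le2b-3$.
- **(b)** The bars may change length and exert arbitrary axial forces, and $k\le2b-8$.

Let $V'$ be the orthogonal complement of $t^\circ_{\rm str}$ in $V$, so that $\dim V'\le k-1$. By Eq. (15), we can choose $u\in U$ in case (a), or $u\in U_0$ in case (b), with
$$u^TMu=1,\qquad B^*_{\rm str}u\perp V'.$$
Eq. (6) also gives $B^*_{\rm str}u\perp t^*_{\rm str}$. Since $|t^\circ-t^*|\le\sigma$, it follows that
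$$|v^TB^*_{\rm str}u|\le C\sigma|v|\qquad(v\in V).\tag{16}$$

The vector $Mu$ is orthogonal to the rigid motions, which form $\ker B^*$. Thus $Mu=B^{*T}\zeta$ with $|\zeta|\le C$. Define the error coordinate
$$z=\zeta^T\big(l(n)-l(n^\circ)\big),$$
which is invariant under rigid motions.

### 5.2 Error dynamics

Consider a motion whose excursion $E$ is below a small constant. Then $|B(n)^Tt|\le CE$, and Eq. (2) gives
$$\ddot z=\Phi(n,t)+O\big(E(E+\sigma)\big),\qquad\Phi(n,t)=-\zeta^TB(n)M^{-1}B(n)^Tt.$$
The function $\Phi$ is invariant under rigid motions and vanishes at every design. Put $\Psi=\Phi-8\zeta^Tl(n)$. By Eqs. (1) and (14), its derivative at $(n^*,t^*)$ in the direction $(w,v)$ is
$$-Q(u,w)-v^TB^*u-8u^TMw=-\xi^TB^*_{\rm bar}w-v_{\rm str}^TB^*_{\rm str}u.\tag{17}$$

At each instant, move $n$ rigidly so that $w=n-n^\circ$ has norm $d(n)$, and put $v=t-t^\circ$. By Taylor's formula,
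$$\Phi(n,t)-8z=\Psi(n,t)-\Psi(n^\circ,t^\circ)$$
differs from (17) by $O(E(E+\sigma))$.

The second term on the right of (17) is $O(\sigma E)$ by Eq. (16). In case (a), the bar lengths are constant, so $B^*_{\rm bar}w=O(E(E+\sigma))$. In case (b), $\xi=0$. In both cases,
$$|\ddot z-8z|\le CE(E+\sigma).\tag{18}$$

The quantity $p=\dot z+\sqrt8z$ is bounded and satisfies $\dot p=\sqrt8p+(\ddot z-8z)$. For a motion released at rest, we therefore have
$$\sqrt8\,|z(0)|=\Big|\int_0^\infty e^{-\sqrt8\tau}(\ddot z-8z)\,d\tau\Big|\le CE(E+\sigma).\tag{19}$$

Finally, take the shape $n^\circ+\alpha u$ and rescale each bar about its center to its design length. The correction is $O(\alpha(\alpha+\sigma))$. For small $\alpha$ and $\sigma$, this initial shape has $d\le C\alpha$ and $z(0)\ge\alpha/2$. Taking $\alpha=\varepsilon/C$ in Eq. (19) proves the next theorem. If $E$ exceeds the small constant above, its conclusion is immediate.

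**Theorem 5.1.** *For every $b\ge3$ there is $c_0>0$ with the following property. Let $0\le\sigma\le c_0$ and $0<\varepsilon\le c_0$. Let the design and mass matrix be within $\sigma$ of those of the harmonic star, and let any real matrix $S$ carry the design. In case (a) or (b), there is an initial shape with the design bar lengths and $d\le\varepsilon$ such that every motion released from it at rest satisfies*
$$E(E+\sigma)\ge c_0\varepsilon.$$
*For $\sigma=0$ this gives $E\ge\sqrt{c_0\varepsilon}$, so no finite gain is possible. For $\sigma>0$ the gain is at least $c_0/\sigma$.*

The theorem applies to the control law of [1] for every choice of target nodes and tuning matrices. In contrast, the net of the harmonic star is already complete, so Theorem 3.1 gives $2b-2$ uncontrolled strings whose gain stays bounded as $\sigma\to0$.

## 6 Shape control with sublinearly many strings

Theorem 5.1 still permits a controller with a large overshoot, and it weakens as the repeated eigenvalue splits. We now show that, within fixed tolerances, neither effect brings the number of strings below order $b$. All constants in this section are absolute.

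### 6.1 Shape objective

Use the net of the axial star, with $b=3m$. Describe bar $i$ by its center $c_i$ and its direction $\sqrt{1-|a_i|^2}\,x_i+a_i$, where $a_i\perp x_i$. Put
$$q_i=(c_i,a_i),\qquad y_i=(q_i,\dot q_i),\qquad|y|_\infty=\max_i|y_i|,\qquad\|y\|^2=\frac1b\sum_i|y_i|^2.$$

Let $\eta<1$ be a small positive constant, fixed below. The bar masses and lengths may differ from those of the star by up to $\eta$. Fix any base shape with $|q^\circ|_\infty\le\eta/2$, for example a design with disjoint bars, and let $0<\delta\le\eta/2$.

For a *pattern* $s\in\{\pm1\}^m$, add $s_i\delta e_2$ to $a_i^\circ$ for each bar of the first group, and release the structure at rest. Write the segment tensions as $t_e=t_e^*(1+v_e)$. We call the pattern *recoverable* if some input in Eq. (2) keeps
$$|y(\tau)|_\infty\le\eta,\qquad|v(\tau)|_\infty\le\eta\qquad\text{for all }\tau\ge0.\tag{20}$$
As in [1], the target is given in fixed coordinates. For a fixed routing, all the vectors $v(\tau)$ lie in one linear space of dimension at most $k+1$.

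### 6.2 Estimates uniform in $b$

The dynamics has the form $\dot y=f(y)+G(y)v$. Let $A$ be the Jacobian of $f$ at $y=0$ for the exact star.

Two bars share at most four segments. Each has $t_e^*\le4/b$, and has length at least 1 in the region (20). Hence the Jacobian of $f$ has diagonal blocks $O(1)$ and off-diagonal blocks $O(1/b)$. Its difference from $A$ obeys the same bounds with a factor $\eta$. The Jacobian of $G(y)v$ obeys them with a factor $|v|_\infty$. Bounding row and column sums gives
$$\begin{aligned}\|f(y)-f(y')-A(y-y')\|&\le C\eta\|y-y'\|,\\ \|(G(y)-G(y'))v\|&\le C|v|_\infty\|y-y'\|.\end{aligned}\tag{21}$$
We also have $\|A\|\le C$, $\|f(y)\|\le C$, and $\|G(y)v\|\le C|v|_\infty$.

Split $q=q_U+q_\perp$ orthogonally, with $q_U\in U$. The second part consists of bar translations and rigid rotations. By Section 4.2, the flow of $A$ is
$$\ddot q_U=8q_U,\qquad\ddot q_\perp=-Kq_\perp.$$
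Here $K$ is symmetric and bounded. It is positive semidefinite, since only segments contribute to Eq. (4) on bar translations. Define
$$P=\|\dot q_U+\sqrt8q_U\|^2,$$
$$N=\tfrac12\|\dot q_U-\sqrt8q_U\|^2+\|\dot q_\perp\|^2+\langle q_\perp,(K+I)q_\perp\rangle,$$
and $H=P-N$. The form $P+N$ is comparable to $\|y\|^2$. Along the flow of $A$ we have $\dot P\ge5P$ and $\dot N\le N$, so
$$\dot H\ge3H+2(P+N).\tag{22}$$

### 6.3 Similar inputs cannot recover distant patterns

Let $(y,v)$ and $(y',v')$ satisfy Eq. (20). Suppose that $R(\tau)=\int_0^\tau(v-v')$ obeys $|R|_\infty\le\rho$ on an interval $[0,\tau_1]$. Put $w=y-y'-G(y')R$. Then
$$\dot w=f(y)-f(y')+(G(y)-G(y'))v-\Big(\frac d{d\tau}G(y')\Big)R.$$
By Eq. (21), $\|\dot w-Aw\|\le C\eta\|w\|+C\rho$. Fix $\eta$ small enough that the last term of Eq. (22) absorbs the resulting error. Then, for a constant $C_1\ge1$,
$$\frac d{d\tau}H(w)\ge3H(w)-C_1\rho^2.\tag{23}$$

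Suppose that the two patterns have equally many plus signs and differ in at least $m/4$ places. Their difference is a tilt with $W=0$, so it lies in $U$. Its squared norm is at least $\delta^2/3$, which gives $H(w(0))\ge\delta^2$. With $\rho=\delta/\sqrt{C_1}$, Eq. (23) yields
$$H(w(\tau))\ge\tfrac23\delta^2e^{3\tau}\qquad(0\le\tau\le\tau_1).$$
But Eq. (20) bounds $H(w)$ by an absolute constant. This is a contradiction when $\tau_1=C_2\log(1/\delta)$ and $C_2$ is large.

### 6.4 Counting the inputs

Choose one successful input for each recoverable pattern. The curve $\int_0^\tau v$ is 1-Lipschitz for $|\cdot|_\infty$ and lies in a space of dimension at most $k+1$. Put $h=\rho/4$. By volume comparison, a ball of radius $2h$ in this space is covered by $5^{k+1}$ balls of radius $h$.

We can therefore record the curve to accuracy $h$ at the times $h,2h,\dots$, with $5^{k+1}$ choices at each step. On $[0,\tau_1]$, this gives at most
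$$5^{(k+1)\lceil\tau_1/h\rceil}\le\exp\big(Ck\,\delta^{-1}\log(1/\delta)\big)$$
records. Two curves with the same record differ by at most $4h=\rho$ throughout the interval.

By Section 6.3, recoverable patterns with the same record and the same number of plus signs lie in one Hamming ball of radius $m/4$. By Hoeffding's inequality, such a ball contains at most $2^me^{-m/8}$ patterns. The recoverable fraction is therefore at most
$$(m+1)\exp\Big(-\frac m8+\frac{Ck}\delta\log\frac1\delta\Big).\tag{24}$$

### 6.5 Recovery with linearly many strings

Consider the exact axial star, with $q^\circ=0$. Let $1_\perp$ and $1_\parallel$ indicate the segments between perpendicular and between parallel bars. Their design tensions are $2\sqrt2/b$ and $4/b$.

For bar $i$ of the first group, let $\chi_i$ equal the sign $\mu$ of Section 4.2 on its segments to the second group, and zero elsewhere. Take the realizable rows
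$$S_i=4|\chi_i|+2\chi_i\quad(1\le i\le m),\qquad S_0=8\cdot1_\perp-\sum_{i=1}^mS_i,\qquad S_{m+1}=2\cdot1_\perp+4\cdot1_\parallel.$$
They carry the design, with tension $1/b$ in the last string and $t_0=(\sqrt2-1)/(4b)$ in the others. Vary only the tensions of strings $1,\dots,m$, as $t_0(1+\lambda_i)$.

By symmetry, all centers and the third group stay fixed. The bars of the first group turn about $e_3$ by angles $\theta_i$, and those of the second group by a common angle $\phi$. For small angles, the equations are
$$\ddot\theta_i=F_i+J_i\lambda_i,\qquad\sum_i\ddot\theta_i+m\ddot\phi=0,$$
where $|F_i|\le C\max(|\theta|_\infty,|\phi|)$.

If bar $i$ makes the angle $\beta$ with the second group, string $i$ has length $m(24\sin\frac\beta2+8\cos\frac\beta2)$. The derivative at $\beta=\pi/2$ is $4\sqrt2\,m$, so $|J_i|\ge1/C$.

Let $\bar\theta$ be the mean initial angle. Fix a smooth function $\psi$ equal to 1 near $\tau=0$ and to 0 for $\tau\ge1$, and prescribe
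$$\phi=\tfrac12\bar\theta(1-\psi),\qquad\theta_i=\theta_i(0)\psi+\phi.$$
The angular momentum equation holds, and the other equations give $\lambda_i=O(\delta)$. The state remains $O(\delta)$ and ends at rest in a rotated copy of the star. We have proved the following.

**Theorem 6.1.** *There are absolute constants $\eta,C>0$ such that, in the setting of Section 6.1:*

1. *For every real matrix $S$ with $k\ge1$ rows, the fraction of recoverable patterns is at most (24). For fixed $\delta$ and $k=o(b)$, it is exponentially small in $b$.*
2. *For the exact axial star and $\delta\le\eta/C$, a realizable routing of $b/3+2$ strings makes every pattern recoverable.*

## 7 Examples

### 7.1 Three perpendicular bars

For $b=3$, the star is a regular octahedron with its three diagonals as bars and twelve equal tensions. Let $\chi_j$ equal $\mu$ on the square perpendicular to bar $j$, and zero elsewhere. The four rows
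$$1+\chi_1,\qquad1+\chi_2,\qquad1+\chi_3,\qquad1-\chi_1-\chi_2-\chi_3$$
have entries in $\{0,1,2\}$, connected supports, and even degree at every node. They are closed strings, and at equal tensions they carry the design exactly.

Bar translations do not change their lengths to first order. Fixing these lengths thus forces $D_{12}=D_{13}=D_{23}=0$, so the tilt is a rigid rotation. The remaining displacements lie in $\mathcal T_0$, where $Q>0$.

Hence four strings give a stable CTS, while by Theorem 5.1 three cannot hold the design with finite gain. Here $Q_1$ vanishes on all tilts, by Eq. (12). The instability comes entirely from the second term of Eq. (4).

### 7.2 A chain of T-bars

This example has only $8b-12$ segments, and changing its prestress saves no string. Take bars from $-x_i$ to $x_i$, with every three consecutive unit vectors $x_i$ independent. For each of the $2b-3$ pairs with $1\le j-i\le2$, add the four segments that make the two bars a T-bar. Let $\beta_{ij}$ be the angle between them.

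A tilt that preserves all $\beta_{ij}$ to first order is a rigid rotation. Indeed, after a rotation fixes the first two bars, each later bar is fixed by its two predecessors. The $\beta_{ij}$ are therefore local coordinates for the bar directions modulo rotations.

Equal force densities in all segments give a design that is stable as a TTS. By central symmetry, the tilt part of any vector in $\ker B$ is also in $\ker B$, and so is a rotation. On bar translations, $Q$ vanishes only if each $c_i-c_j$ is parallel to both $x_i+x_j$ and $x_i-x_j$, which forces $c_i=c_j$.

Now take any prestress on this net. With the centers fixed,
$$t^Tl=\text{const}+\sum_{ij}\Big(p_{ij}\sin\frac{\beta_{ij}}2+p'_{ij}\cos\frac{\beta_{ij}}2\Big),\qquad p_{ij},p'_{ij}\ge0.$$
This function is concave in the $\beta_{ij}$, so $\nu\ge2b-3$. By Eq. (7), every stable CTS with this shape and net has at least $2b-2$ strings, whatever its prestress.

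## 8 Conclusion

For free-standing tensegrities with $b$ rigid bars that share no node, the worst-case number of strings needed to reproduce a stable design to arbitrary accuracy is exactly $2b-2$. On the extremal design, feedback with bounded gain cannot save even one string. On a second design, control within fixed tolerances still needs linearly many.

These are worst-case results, and a particular design may need fewer strings. The upper bound uses repeated passes and possibly light extra segments, and it does not limit the number of passes or the string stiffness. The feedback bounds concern forces near the prescribed prestress. We have not determined the worst case when the controller may also choose a different prestress.

## References

[1] S. Ma, M. Chen, R. E. Skelton, Dynamics and control of clustered tensegrity systems, arXiv:2110.09898.

[2] R. E. Skelton, M. C. de Oliveira, *Tensegrity Systems*, Springer, 2009.

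[3] K. W. Moored, H. Bart-Smith, Investigation of clustered actuation in tensegrity structures, *Int. J. Solids Struct.* 46 (2009) 3272–3281.

[4] N. Bel Hadj Ali, L. Rhode-Barbarigos, I. F. C. Smith, Analysis of clustered tensegrity structures using a modified dynamic relaxation algorithm, *Int. J. Solids Struct.* 48 (2011).

[5] Z. Kan, H. Peng, B. Chen, W. Zhong, Nonlinear dynamic and deployment analysis of clustered tensegrity structures using a positional formulation FEM, *Compos. Struct.* 187 (2018).

[6] S. Ma, M. Chen, X. Yuan, R. E. Skelton, Design and analysis of deployable clustered tensegrity cable domes, arXiv:2106.08424.

[7] S. Ma, Y. Chen, M. Chen, R. E. Skelton, Equilibrium and stiffness study of clustered tensegrity structures with the consideration of pulley sizes, arXiv:2206.05048.

[8] R. Connelly, W. Whiteley, Second-order rigidity and prestress stability for tensegrity frameworks, *SIAM J. Discrete Math.* 9 (1996).

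[9] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31 (1969).

[10] P. C. Hughes, R. E. Skelton, Controllability and observability of linear matrix-second-order systems, *J. Appl. Mech.* 47 (1980).

[11] A. Lew, E. Nevo, Y. Peled, O. E. Raz, On the $d$-dimensional algebraic connectivity of graphs, arXiv:2205.05530.

[12] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, arXiv:1308.1201.

[13] T. Summers, J. Ruths, Performance bounds for optimal feedback control in networks, arXiv:1707.04528.

[14] A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force, *Physica D* 237 (2008).

[15] F. Colonius, C. Kawan, Invariance entropy for control systems, *SIAM J. Control Optim.* 48 (2009).

[16] S. D. Guest, The stiffness of prestressed frameworks: a unifying approach, *Int. J. Solids Struct.* 43 (2006).
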